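# A Hölder threshold for convergence of the iterates of the nonmonotone Levenberg–Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a bounded sequence generated by the nonmonotone Levenberg–Marquardt (LM) method must converge when it accumulates at a solution. We consider subanalytic equations whose Jacobian is Hölderian continuous of order $\nu$, and LM parameters of order $\|F_k\|^\delta$ with $1\le\delta\le2$. For the usual acceptance ratio, such a sequence converges if $(1+\nu)(2-\delta)(4-\delta)>4$, without any restriction on the order of an error bound. If the product is less than $4$, then for every positive memory length there is a semialgebraic system on which the residuals tend to zero while the iterates accumulate on a whole circle of solutions. This happens for an open set of initial points. The threshold is $\nu=1/3$ for the method of Zheng, Yang and Cao, and $\delta=3-\sqrt3$ for Lipschitz continuous Jacobians. The case of equality is left open. For $\delta=1$, using unsquared norms in the ratio restores convergence for every $\nu>0$.

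**Keywords:** Levenberg–Marquardt method; nonlinear equations; nonmonotone technique; Hölderian continuity; convergence of iterates

**Mathematics Subject Classification:** 65H10, 65K05, 90C30, 32B20

## 1. Introduction

We study the nonlinear system

$$F(x)=0, \tag{1.1}$$

for a $C^1$ map $F:\mathbb R^n\to\mathbb R^m$ with Jacobian $J$ and solution set $X^*$. All norms are Euclidean. With $F_k=F(x_k)$ and $J_k=J(x_k)$, the Levenberg–Marquardt (LM) method [1, 2] uses the trial step

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k,\qquad \lambda_k>0. \tag{1.2}$$

Yamashita and Fukushima [3] obtained quadratic convergence for $\lambda_k=\|F_k\|^2$ from a local error bound and a Lipschitz continuous Jacobian. Fan and Yuan [4] treated $\lambda_k=\|F_k\|^\delta$ for $1\le\delta\le2$, and Fan [5] introduced a factor $\mu_k$ controlled by a ratio test. Amini, Rostami and Caristi [6] combined that test with the nonmonotone technique of Grippo, Lampariello and Lucidi [7], which compares the trial residual with the largest of the last $N_0+1$ residuals. Zheng, Yang and Cao [8] used the same test with

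$$\lambda_k=\frac{\mu_k\|F_k\|^{\delta_k}}{1+\|J_k^TF_k\|^{\delta_k}},\qquad \delta_k=\begin{cases}1/\|F_k\|,&\|F_k\|\ge1,\\ 1+1/\ln(k+e),&\|F_k\|<1.\end{cases} \tag{1.3}$$

Their local analysis assumes that $J$ is Hölderian continuous of order $\nu$ and that a Hölderian local error bound of order $\gamma\le1$ holds. Their rate theorem requires $\gamma(1+\nu)>1$ and $\nu\ge1/(2\gamma)$.

This leaves a basic question. When the solutions are not isolated and $\gamma$ is arbitrary, do iterates that approach $X^*$ converge to a single solution?

For analytic or semialgebraic problems one expects a positive answer from the Łojasiewicz inequality. Absil, Mahony and Andrews [9] proved such results for monotone descent methods. Ahookhosh et al. [10] showed that $\operatorname{dist}(x_k,X^*)\to0$ for a local LM method with a sufficiently small exponent in $\lambda_k$. Qian and Pan [11] and Qian et al. [12] proved convergence of the iterates for classes of nonmonotone methods; see also [13]. The frameworks of [11, 12] require a decrease of at least a fixed multiple of $\|d_k\|^2$. For $\|F\|^2$, the LM test guarantees only a multiple of $\lambda_k\|d_k\|^2$, and $\lambda_k\to0$ near $X^*$.

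We show that the answer changes at a threshold, which does not depend on the memory length $N_0\ge1$. To locate its cause, we form the ratio with $\|F\|^\alpha$, where $1\le\alpha\le2$ and $\alpha=2$ is the usual choice. For a parameter of order $\|F_k\|^\delta$, define

$$\nu_*(\delta,\alpha)=\frac{2\alpha}{(2-\delta)(2-\delta+\alpha)}-1\quad(1\le\delta<2),\qquad \nu_*(2,\alpha)=+\infty. \tag{1.4}$$

If $F$ is subanalytic and $\nu>\nu_*$, every bounded sequence of iterates with an accumulation point in $X^*$ converges (Theorem 2.1). If $\nu<\nu_*$ and $N_0\ge1$, this fails for a semialgebraic system (Theorem 3.1). For the algorithms of [6, 8] we have $\nu_*=1/3$.

The obstruction is a step that climbs from a very small residual almost back to the reference value. Its predicted reduction is tiny, so the test demands almost no progress. We bound the effect of such steps, and then compare the iterates through a potential whose Lipschitz gradient is tangent to a stratification. Potentials of this kind were used by Kirchheim, Kopecká and Müller [14] for products of projections onto subspaces. Lipschitz stratifications were applied to subgradient sequences by Lai and Song [15] and by Chzhen and Schechtman [16].

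Section 2 states the algorithm and proves the convergence theorem. Section 3 constructs the counterexamples. Section 4 specializes the results to known parameters, and Section 5 concludes.

## 2. The algorithm and the convergence of its iterates

A *parameter rule* is a sequence of functions $\Lambda_k:(0,\infty)^2\to(0,\infty)$, each continuous on $(0,1)\times(0,\infty)$. The rule has *exponent* $\delta$ if, for all $\varepsilon,M>0$, there are $k_0$ and $\bar\phi>0$ such that

$$\phi^{\delta+\varepsilon}\le\Lambda_k(\phi,G)\le\phi^{\delta-\varepsilon}\qquad\text{for } k\ge k_0,\quad 0<\phi\le\bar\phi,\quad 0<G\le M\phi. \tag{2.1}$$

Throughout, the rule has an exponent $\delta\in[1,2]$, and we write $\kappa=2-\delta$.

**Algorithm 1** (Nonmonotone LM method)

**Step 0:** Choose $x_0$, an integer $N_0\ge0$, $\alpha\in[1,2]$, $\mu_0\ge\mu_{\min}>0$ and $0<p_0\le p_1\le p_2<1$. Put $k=0$.

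**Step 1:** Stop if $J_k^TF_k=0$. Otherwise put $R_k=\max\{\|F_j\|:\max(0,k-N_0)\le j\le k\}$.

**Step 2:** Put $\lambda_k=\mu_k\Lambda_k(\|F_k\|,\|J_k^TF_k\|)$ and obtain $d_k$ from (1.2).

**Step 3:** Evaluate

$$Pred_k=\|F_k\|^\alpha-\|F_k+J_kd_k\|^\alpha,\qquad \hat r_k=\frac{R_k^\alpha-\|F(x_k+d_k)\|^\alpha}{Pred_k}.$$

**Step 4:** If $\hat r_k<p_0$, multiply $\mu_k$ by $4$ and return to Step 2. Otherwise accept $x_{k+1}=x_k+d_k$.

**Step 5:** Let $\mu_{k+1}$ be $4\mu_k$ if $\hat r_k<p_1$, $\mu_k$ if $p_1\le\hat r_k\le p_2$, and $\max\{\mu_k/4,\mu_{\min}\}$ if $\hat r_k>p_2$. Increase $k$ by one and return to Step 1.

**Remark 2.1.** Rule (1.3) has exponent $1$. With this rule and $\alpha=2$, Algorithm 1 is the algorithm of [8] with stopping tolerance zero. The inner loop is finite because $\liminf\hat r_k\ge1$ as $\mu_k\to\infty$ at a fixed nonstationary point. From now on $\mu_k$, $\lambda_k$ and $d_k$ denote the accepted values, so that

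$$\mu_k\ge\mu_{\min},\qquad \mu_{k+1}\ge\mu_k/4. \tag{2.2}$$

We write $\phi_k=\|F_k\|$ and $w_k=F_k+J_kd_k$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 2.1.** *Every step satisfies $\lambda_kd_k=-J_k^Tw_k$, $\|w_k\|\le\phi_k$ and $\|d_k\|^2\le\phi_k^2/\lambda_k$. Moreover,*

$$\phi_k^{\alpha-2}\left(\tfrac12\|J_kd_k\|^2+\lambda_k\|d_k\|^2\right)\le Pred_k\le\phi_k^\alpha. \tag{2.3}$$

*Proof.* The first identity restates (1.2). Expanding $\|w_k-J_kd_k\|^2$ then gives

$$\phi_k^2-\|w_k\|^2=\|J_kd_k\|^2+2\lambda_k\|d_k\|^2.$$

By concavity of $s\mapsto s^{\alpha/2}$, we have $Pred_k\ge\frac\alpha2\phi_k^{\alpha-2}(\phi_k^2-\|w_k\|^2)$. All the claims follow. □

**Assumption 2.1.** *(a) The map $F$ is $C^1$ and its graph is subanalytic.*

*(b) Algorithm 1 generates an infinite bounded sequence $\{x_k\}$ with an accumulation point in $X^*$.*

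Part (a) covers all real analytic maps and all semialgebraic $C^1$ maps. Part (b) excludes runs attracted to stationary points with nonzero residual. We fix a closed ball $B$ containing the iterates.

The next lemma is a form of the Łojasiewicz inequality that tolerates a perturbation of the residual. Its proof is the usual curve selection argument.

**Lemma 2.2.** *Under Assumption 2.1, there are $\theta\in(0,1)$ and $c,s_0>0$ such that*

$$\|J(x)^Tw\|\ge c\|F(x)\|^{1+\theta}$$

*whenever $x\in B$, $0<\|F(x)\|<s_0$ and $\|w-F(x)\|\le\frac12\|F(x)\|$.*

*Proof.* The ball $B$ contains both solutions and nonsolutions. Hence, for small $s>0$, the compact set

$$\{(x,w):x\in B,\ \|F(x)\|=s,\ \|w-F(x)\|\le s/2\}$$

is nonempty. By definable choice for globally subanalytic sets [17], we can select a minimizer $(x(s),w(s))$ of $\|J(x)^Tw\|$ on this set that depends subanalytically on $s$. Write $F(x(s))=s\,f(s)$ with $\|f(s)\|=1$.

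The bounded subanalytic functions $x(s)$ and $f(s)$ have convergent expansions in powers of $s^{1/N}$ near $0$, for some integer $N\ge2$. Thus $\|x'(s)\|+\|f'(s)\|\le Cs^{-\theta}$ with $\theta=1-1/N$. For small $s$,

$$\langle J(x(s))^Tw(s),x'(s)\rangle=\langle w(s),f(s)+sf'(s)\rangle\ge\frac s2-Cs^{2-\theta}\ge\frac s4 .$$

The Cauchy–Schwarz inequality gives $\|J(x(s))^Tw(s)\|\ge cs^{1+\theta}$. □

The threshold (1.4) enters through the following estimate.

**Lemma 2.3.** *Let Assumption 2.1 hold, let $1\le\delta<2$, and suppose that one of the following holds:*

*(i) $J$ is Hölderian continuous on $B$ of order $\nu\in(0,1]$, with $\nu>\nu_*(\delta,\alpha)$;*

*(ii) $\sup_k\phi_{k+1}/\phi_k<\infty$.*

*Then $\sum_k\phi_k^2/\lambda_k<\infty$.*

*Proof.* Take $\theta$ from Lemma 2.2. For $\varepsilon\in(0,\kappa)$, put

$$\kappa_1=\kappa-2(1-\theta)+\varepsilon,\qquad \kappa_2=\frac{2\alpha}{(1+\nu)(\kappa-\varepsilon)}-\alpha .$$

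Under (ii), put $\kappa_2=0$ instead. The inequality $\nu>\nu_*$ says exactly that $\kappa_2<\kappa$ at $\varepsilon=0$. We can therefore fix $\varepsilon$ so that

$$\kappa':=\max\{0,\kappa_1,\kappa_2\}<\kappa-\varepsilon .$$

Since $J$ is bounded on $B$, (2.1) and Lemma 2.1 give, for large $k$ and small $\phi_k$,

$$\mu_k\phi_k^{\delta+\varepsilon}\le\lambda_k\le\mu_k\phi_k^{\delta-\varepsilon},\qquad \|d_k\|^2\le\frac{\phi_k^2}{\lambda_k}\le\frac{\phi_k^{\kappa-\varepsilon}}{\mu_k}. \tag{2.4}$$

Along some subsequence $\phi_k\to0$. By (2.4) and the Lipschitz continuity of $F$ on $B$, the residuals $\phi_{k+1},\dots,\phi_{k+N_0}$ also tend to zero along it. The sequence $R_k$ is nonincreasing because $\phi_{k+1}\le R_k$. Hence $\phi_k\to0$, and (2.4) holds for all large $k$.

Put $l_0=0$, and let $l_{j+1}$ maximize $\phi_k$ over $l_j<k\le l_j+N_0+1$. Write $h_j=\phi_{l_j}$. The inequality $\phi_{k+1}\le R_k$ shows by induction that $\phi_k\le h_j$ for all $k\ge l_j$. In particular, $h_j$ is nonincreasing. For large $j$, put

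$$H_j=h_{j-N_0-1},\qquad D_j=1-h_j/H_j,\qquad i=l_j-1.$$

Since $i-N_0\ge l_{j-N_0-1}$, we have $\phi_i\le R_i\le H_j$. Acceptance of step $i$ gives

$$p_0\,Pred_i\le H_j^\alpha-h_j^\alpha\le\alpha H_j^\alpha D_j. \tag{2.5}$$

We claim that

$$\mu_iD_j\ge cH_j^{\kappa'}. \tag{2.6}$$

This is clear if $D_j\ge1/2$. Otherwise $\phi_{i+1}=h_j>H_j/2$. Under (ii), it follows that $\phi_i\ge cH_j$. Under (i), we have $\phi_{i+1}\le\phi_i+C\|d_i\|^{1+\nu}$. So one of the following cases occurs.

*Case 1: $\phi_i\ge cH_j$.* If $\|J_id_i\|>\phi_i/2$, then $Pred_i\ge\phi_i^\alpha/8$, and (2.5) gives $D_j\ge c$. Otherwise Lemma 2.2 applies to $w_i$ and gives $\lambda_i\|d_i\|\ge c\phi_i^{1+\theta}$. By (2.3) and (2.4),

$$Pred_i\ge c\,\phi_i^{\alpha+2\theta}/\lambda_i\ge c\,\phi_i^{\alpha+\kappa_1}/\mu_i .$$

Then (2.5) gives $\mu_iD_j\ge cH_j^{\kappa_1}$.

*Case 2: (i) holds and $\|d_i\|^{1+\nu}\ge cH_j$.* By (2.4), $\phi_i\ge c\|d_i\|^{2/(\kappa-\varepsilon)}$. Since $\alpha-\kappa+\varepsilon>0$,

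$$Pred_i\ge\mu_{\min}\phi_i^{\alpha-\kappa+\varepsilon}\|d_i\|^2\ge c\|d_i\|^{2\alpha/(\kappa-\varepsilon)}\ge cH_j^{\alpha+\kappa_2}.$$

Then (2.5) gives $D_j\ge cH_j^{\kappa_2}$. This proves (2.6).

Put $\sigma=\kappa-\varepsilon-\kappa'\in(0,1)$. For $l_j\le k<l_{j+1}$, we have $\phi_k\le H_j$ and, by (2.2), $\mu_k\ge4^{-N_0-1}\mu_i$. Therefore

$$\sum_{k=l_j}^{l_{j+1}-1}\frac{\phi_k^2}{\lambda_k}\le\frac{CH_j^{\kappa-\varepsilon}}{\mu_i}\le CH_j^\sigma D_j\le\frac C\sigma\left(h_{j-N_0-1}^\sigma-h_j^\sigma\right).$$

The last expression telescopes when summed over $j$. □

Lemma 2.3 gives $\sum\|d_k\|^2<\infty$, which does not by itself imply convergence. To close the gap we use three published results.

**(F1) Lipschitz stratification** ([18]; see also [19, Proposition 1.5]). Let $X\subset\mathbb R^N$ be compact and subanalytic. Let finitely many compact subanalytic subsets of $X$ be given, at least one of which is a point. Then there are compact subanalytic sets $\emptyset\ne S^0\subset S^1\subset\dots\subset S^{\dim X}=X$ and a constant $C$ with the following properties.

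- The set $S^0$ is finite, and each $S^j\setminus S^{j-1}$ is empty or a smooth manifold of dimension $j$. The connected components of these sets are the *strata*, and each given subset is a union of strata.
- Call a vector field *stratified* if it is tangent to the strata. If $S^{j-1}\subset W\subset S^j$, every $L$-Lipschitz stratified field on $W$ extends to a $CL$-Lipschitz stratified field on $S^j$.

**(F2) Quasiconvex decomposition** [20]. A bounded subanalytic set is a finite union of sets $Y$ in which any two points $y,y'$ are joined by a rectifiable curve in $Y$ of length at most $C\|y-y'\|$.

**(F3) Whitney extension** [21, Chapter VI]. Let $Z\subset\mathbb R^N$ be bounded, and let $\mathbf n:Z\to\mathbb R^N$ be Lipschitz, with $|\langle\mathbf n(y),y'-y\rangle|\le C\|y'-y\|^2$ for all $y,y'\in Z$. Then there is a function $h$ on $\mathbb R^N$ with Lipschitz gradient such that $h=0$ and $\nabla h=\mathbf n$ on $Z$.

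**Lemma 2.4.** *Let Assumption 2.1(a) hold, and let $x'\ne x''$ be points of $B$. There is a function $\psi:\mathbb R^n\to\mathbb R$ with Lipschitz gradient such that $\psi(x')\ne\psi(x'')$ and*

$$\|J(x)\nabla\psi(x)\|\le C\|F(x)\|\qquad\text{for all }x\in B. \tag{2.7}$$

*Proof.* Let $\Gamma$ be the graph of $F$ over $B$. Apply (F1) to $X=(B\times\{0\})\cup\Gamma\subset\mathbb R^{n+m}$, with the subsets $B\times\{0\}$, $\Gamma$, $\{(x',0)\}$ and $\{(x'',0)\}$. Let $P_y$ be the orthogonal projection onto the tangent space of the stratum through $y$.

We first show that if a Lipschitz field $V$ is stratified on $S^{j-1}$, then its normal part $\mathbf n(y)=(I-P_y)V(y)$ is Lipschitz on $S^j$. Write $D(y)=\operatorname{dist}(y,S^{j-1})$, and take $y,y'\in S^j\setminus S^{j-1}$. A field that vanishes on $S^{j-1}$ and equals a unit tangent vector at $y$ has Lipschitz constant $1/D(y)$. Extending all such fields by (F1) gives

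$$\|P_y-P_{y'}\|=\|(I-P_{y'})P_y\|\le C\|y-y'\|/D(y),$$

where the equality holds because the two projections have the same rank.

Let $\tilde V$ be a stratified Lipschitz extension of $V|_{S^{j-1}}$ to $S^j$, and put $U=V-\tilde V$. Then $\mathbf n(y)=(I-P_y)U(y)$ and $\|U(y)\|\le CD(y)$. Hence

$$\|\mathbf n(y)-\mathbf n(y')\|\le\|U(y)-U(y')\|+\|P_y-P_{y'}\|\,\|U(y)\|\le C\|y-y'\|.$$

For $y'\in S^{j-1}$, the same bound follows from $\mathbf n(y')=0$ and $\|\mathbf n(y)\|\le CD(y)$.

Next we construct a function $\Psi$ on $\mathbb R^{n+m}$ whose gradient is Lipschitz and stratified on $X$. Start with a smooth compactly supported $\Psi$ that is constant near each point of $S^0$ and has $\Psi(x',0)\ne\Psi(x'',0)$. Decompose each $S^j\setminus S^{j-1}$ by (F2), and treat the pieces one at a time in order of increasing $j$.

Suppose that $\nabla\Psi$ is stratified on the set $W\supset S^{j-1}$ already treated, and let $Y\subset S^j\setminus S^{j-1}$ be the next piece. The normal part $\mathbf n$ of $\nabla\Psi$ is Lipschitz on $S^j$ and vanishes on $W$. So the inequality required in (F3) holds when $y$ or $y'$ lies in $W$. If both lie in $Y$, join them by a curve $\beta$ as in (F2), parametrized by arc length. Since $\mathbf n(\beta)$ is orthogonal to $\beta'$ almost everywhere,

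$$|\langle\mathbf n(y),y'-y\rangle|=\left|\int\langle\mathbf n(y)-\mathbf n(\beta(s)),\beta'(s)\rangle\,ds\right|\le C\|y-y'\|^2 .$$

Apply (F3) on $W\cup Y$ and replace $\Psi$ by $\Psi-h$. The new gradient is stratified on $W\cup Y$, and the values on $S^0$ are unchanged. After finitely many steps, $\nabla\Psi$ is stratified on $X$.

Write $\nabla\Psi=(\Psi_1,\Psi_2)\in\mathbb R^n\times\mathbb R^m$. For $x\in B$, tangency to $B\times\{0\}$ and to $\Gamma$ gives

$$\Psi_2(x,0)=0,\qquad \Psi_2(x,F(x))=J(x)\Psi_1(x,F(x)).$$

For $\psi=\Psi(\cdot,0)$, it follows that

$$J(x)\nabla\psi(x)=J(x)\big[\Psi_1(x,0)-\Psi_1(x,F(x))\big]+\big[\Psi_2(x,F(x))-\Psi_2(x,0)\big].$$

Both brackets have norm at most $C\|F(x)\|$, which proves (2.7). □

**Theorem 2.1.** *Let Assumption 2.1 hold and let $1\le\delta<2$. Suppose that $J$ is locally Hölderian continuous of order $\nu\in(0,1]$ with $\nu>\nu_*(\delta,\alpha)$, or that $\sup_k\|F_{k+1}\|/\|F_k\|<\infty$. Then $\{x_k\}$ converges to a solution of (1.1).*

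*Proof.* Suppose that $x'\ne x''$ are accumulation points, and take $\psi$ from Lemma 2.4. By Lemma 2.1 and (2.7),

$$|\psi(x_{k+1})-\psi(x_k)|\le\frac{|\langle J_k\nabla\psi(x_k),w_k\rangle|}{\lambda_k}+C\|d_k\|^2\le C\frac{\phi_k^2}{\lambda_k}.$$

By Lemma 2.3, $\psi(x_k)$ converges. This contradicts $\psi(x')\ne\psi(x'')$. The bounded sequence thus has a single accumulation point, and that point lies in $X^*$. □

## 3. Nonconvergence below the threshold

In this section we fix $\nu\in(0,1]$ with $\nu<\nu_*(\delta,\alpha)$, that is,

$$\frac2{1+\nu}>\kappa\left(1+\frac\kappa\alpha\right). \tag{3.1}$$

We build a system on which the iterates alternate between a large and a small residual. The step from the large residual turns the iterate slightly around a circle. The step from the small residual restores almost all of the large one.

**Lemma 3.1.** *There are positive integers $q,a,b,g$ such that, with $E=q\kappa$,*

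$$\begin{gathered}a(1+\nu)\le q,\qquad \frac{E+2}3\le g\le\max\{E,1\},\qquad 2a\ge E+g+5,\\ b\ge q+g,\qquad \alpha(b-q)\ge E+4,\qquad 2a\ge b\kappa+2.\end{gathered} \tag{3.2}$$

*Proof.* If $\kappa=0$, take $(q,a,b,g)=(6,3,10,1)$.

Let $\kappa>0$. We have $2/(1+\nu)>4\kappa/3$. This follows from $\nu\le1$ when $\kappa<3/4$, and from (3.1) and $\alpha\le2$ when $\kappa\ge3/4$. Choose rational numbers $\bar a$ slightly below $1/(1+\nu)$, $\bar b$ slightly above $1+\kappa/\alpha$, and $\bar g$ slightly above $\kappa/3$, so that

$$2\bar a>\kappa+\bar g,\qquad 2\bar a>\bar b\kappa,\qquad \bar g<\kappa/2<\bar b-1.$$

Then $(a,b,g)=q(\bar a,\bar b,\bar g)$ satisfies (3.2) for a sufficiently large common denominator $q$. □

Write a point of $\mathbb R^5$ as $x=(z,t,u,v)\in\mathbb C\times\mathbb R^3$, with $z=re^{\mathrm is}$, and identify $\mathbb R^2$ with $\mathbb C$. For $t>0$, put

$$\rho=t^a,\qquad \xi=u/\rho,\qquad \zeta=v/\rho.$$

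Let $\chi$ be a piecewise polynomial $C^2$ function that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Define

$$A(z,t,u,v)=\chi(\zeta-1)\Big[\chi(\xi-1)\,t^qe^{\mathrm is}(\xi+1+\mathrm it^2)+\chi(\xi+1)\big(t^{b-g}(\xi+1)+\mathrm it^b(\zeta+1)\big)\Big]$$

and

$$F^0(x)=\chi(r-1)\chi(t)\big[A(z,t,u,v)+A(z,t,-u,-v)\big]. \tag{3.3}$$

Put $F^0=0$ when $t\le0$ or $z=0$.

**Lemma 3.2.** *The map $F^0$ is semialgebraic, compactly supported and $C^1$. Its Jacobian $J^0$ is bounded and globally Hölderian continuous of order $\nu$.*

*Proof.* The first two properties are clear, since $e^{\mathrm is}=z/|z|$. For the others it suffices to consider $t\le1$.

Because $b-g\ge q$, for $t>0$ the map $F^0$ equals $t^q$ times a $C^2$ function of $(z,t,\xi,\zeta)$ with bounded derivatives and bounded support. Hence

$$\|F^0\|\le Ct^q,\qquad \|J^0\|\le Ct^{q-a}\le C\rho^\nu,\qquad \|DJ^0\|\le Ct^{q-2a}\le C\rho^{\nu-1}.$$

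In particular, $F^0$ is $C^1$ across $t=0$.

Take points $x,x'$ with $t'\le t$ and $t>0$. If $\|x-x'\|\ge\rho/2$, the bound on $J^0$ gives $\|J^0(x)-J^0(x')\|\le C\|x-x'\|^\nu$. Otherwise $t'\ge t/2$, and the bound on $DJ^0$ gives the same estimate. □

For $\sigma=\pm1$, call $x$ a *peak of sign $\sigma$* if $t>0$ and

$$|\sigma\xi-1|<t^{E+7/2},\qquad |\sigma\zeta-1|<1/8 .$$

In the next lemma, the symbols $O$ and $o$ refer to $t\to0$. They are uniform in the other coordinates and in the admissible LM parameters.

**Lemma 3.3.** *Let $x$ be a peak with $|r-1|\le1/8$ and $t$ sufficiently small. Let $x'$ and $x''$ result from two successive LM steps for $F^0$, each with a parameter satisfying, at the current point,*

$$\mu_{\min}\|F^0\|^{\delta+1/b}\le\lambda\le\mu_{\min}\|F^0\|^{\delta-1/b}. \tag{3.4}$$

*Then $x''$ is a peak of the opposite sign, and there is $\eta\in[ct^{E+3},Ct^2]$ such that*

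$$\ln\frac{t''}t=-(q+2+o(1))\eta,\qquad s''-s=-\left(\frac2{r^2}+o(1)\right)\eta,\qquad 0\le r''-r\le Ct^2\eta. \tag{3.5}$$

*Moreover, $\|F^0(x)\|=(2+o(1))t^q$, $ct^b\le\|F^0(x')\|\le Ct^b$, and*

$$\|F^0(x'')\|\le(1-\eta)\|F^0(x)\|. \tag{3.6}$$

*Proof.* The isometry $(u,v)\mapsto(-u,-v)$ preserves $F^0$, so we may take $\sigma=1$.

*The first step.* Near $x$ we have $F^0=t^qe^{\mathrm is}(P+\mathrm it^2)$, where $P=\xi+1$. Divide the residual and the Jacobian at $x$ by the number $t^qe^{\mathrm is}$. This replaces $\lambda$ by $\tau=\lambda t^{-2q}$. By (3.4) and $q<b$,

$$ct^{1-E}\le\tau\le Ct^{-1-E}.$$

The derivatives in the radial and $v$ directions vanish. In the orthonormal angular, $t$ and $u$ directions, the rows of the normalized Jacobian are

$$j_1=\left(-\frac{t^2}r,\ \frac{qP-a\xi}t,\ \frac1\rho\right),\qquad j_2=\left(\frac Pr,\ (q+2)t,\ 0\right).$$

The step is $d=-(yj_1+\eta j_2)$, where

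$$(\|j_1\|^2+\tau)y+\langle j_1,j_2\rangle\eta=P,\qquad \langle j_1,j_2\rangle y+(\|j_2\|^2+\tau)\eta=t^2 .$$

Here $\langle j_1,j_2\rangle=O(1)$ and $c\le\|j_2\|\le C$. By (3.2), $\|j_1\|^2+\tau=\rho^{-2}(1+O(t^{g+1}))$.

Cramer's rule gives $y=O(\rho^2)$. The second equation then gives $\eta=(t^2+O(\rho^2))/(\|j_2\|^2+\tau)$, so

$$ct^{E+3}\le\eta\le C\min\{t^2,t^{E+1}\}\le Ct^{g+1}.$$

The first equation now yields $y=\rho^2(P+O(t^{g+1}))$. Since $\rho^2\le t^{E+6}=o(t^2\eta)$, the components of the step are

$$d_{\rm ang}=-\left(\frac2r+o(1)\right)\eta,\qquad d_t=-(q+2+o(1))t\eta,\qquad d_u=-\rho\big(P+O(t^{g+1})\big).$$

We have $r'=(r^2+d_{\rm ang}^2)^{1/2}$ and $s'-s=\arctan(d_{\rm ang}/r)$. Thus (3.5) holds with $x'$ in place of $x''$. Also $\rho'=\rho(1+O(\eta))$, so

$$\xi'=-1+O(t^{g+1}),\qquad \zeta'=\zeta+o(1).$$

*The second step.* In this paragraph, $t$, $\rho$, $\lambda$ and $d$ refer to the point $x'$. Near it, $F^0=(t^{b-g}(\xi+1),\,t^b(\zeta+1))$. Put $P_1=\xi'+1=O(t^{g+1})$ and $P_2=\zeta'+1\in[\frac74,\frac94]$. Then $ct^b\le\|F^0(x')\|\le Ct^b$. By (3.4) and (3.2),

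$$\tau':=\lambda\rho^2t^{-2b}\le Ct^{2a-b\kappa-1}\le Ct.$$

Write the linearized residual as $w=(t^{b-g}\omega_1,t^b\omega_2)$, where

$$\omega_1=P_1+d_u/\rho+O(|d_t|/t),\qquad \omega_2=P_2+d_v/\rho+O(|d_t|/t).$$

The components of $\lambda d=-(J^0)^Tw$ give $d_z=0$ and

$$\omega_1=-\tau't^{2g}\frac{d_u}\rho,\qquad \omega_2=-\tau'\frac{d_v}\rho,\qquad |d_t|\le C\frac\rho t\big(|d_u|+|d_v|\big).$$

Consequently,

$$(1+\tau't^{2g})\frac{d_u}\rho=-P_1+O(|d_t|/t),\qquad (1+\tau')\frac{d_v}\rho=-P_2+O(|d_t|/t).$$

It follows that $|d_u|+|d_v|=O(\rho)$, and then that $|d_t|/t=O(\rho^2/t^2)=O(t^{E+4})$. We also have $P_1\tau't^{2g}=O(t^{3g+2})=O(t^{E+4})$. Therefore

$$\xi''=-1+O(t^{E+4}),\qquad \zeta''=-1+O(t),$$

so $x''$ is a peak of sign $-1$. The second step fixes $z$ and changes $\ln t$ by $O(t^{E+4})=o(\eta)$. This proves (3.5).

Finally, at a peak,

$$\|F^0\|=t^q\sqrt{4+t^4}\,\big(1+O(t^{E+7/2})\big),$$

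and $t^{E+7/2}=o(\eta)$. Hence $\|F^0(x'')\|/\|F^0(x)\|=1-(q(q+2)+o(1))\eta$, which gives (3.6). □

**Theorem 3.1.** *Fix the constants of Algorithm 1, with $N_0\ge1$, and a parameter rule of exponent $\delta\in[1,2]$. Let $\nu\in(0,1]$ satisfy $\nu<\nu_*(\delta,\alpha)$. There are a semialgebraic $C^1$ map $F:\mathbb R^5\to\mathbb R^2$, whose Jacobian is bounded and globally Hölderian continuous of order $\nu$, and a nonempty open set of initial points for which:*

*(a) the algorithm never stops, and every trial step is accepted with $\hat r_k>p_2$;*

*(b) the sequence $\{x_k\}$ is bounded and $\|F_k\|\to0$;*

*(c) the accumulation points of $\{x_k\}$ form a circle of positive radius contained in $X^*$.*

*Proof.* Choose $K\ge1$ so that $4^{-K}\mu_0\le\mu_{\min}$ and (2.1) holds for $k\ge K$ with $\varepsilon=1/b$ and $M=1$. The map $F$ will equal $F^0$ on $\{t\ge0\}$.

Suppose first that $\mu_K=\mu_{\min}$ and that $x_K$ is a peak with $|r-1|<1/16$ and $t<t_0$, where $t_0$ is small. As long as $\mu_k=\mu_{\min}$ and $t$ is small, the rule satisfies (3.4).

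Consider two steps starting from a peak $x_k$. By (2.3) and Lemma 3.3,

$$\hat r_k\ge\frac{\phi_k^\alpha-\phi_{k+1}^\alpha}{\phi_k^\alpha}\ge1-Ct^{\alpha(b-q)}>p_2.$$

Since $N_0\ge1$, we have $R_{k+1}\ge\phi_k$. By (3.6) and (3.2),

$$\hat r_{k+1}\ge\frac{\phi_k^\alpha-\phi_{k+2}^\alpha}{\phi_{k+1}^\alpha}\ge c\,t^{E+3-\alpha(b-q)}\ge\frac ct>p_2 .$$

Both steps are accepted, and the factor remains $\mu_{\min}$. Both steps are nonzero, so the stopping test is not met.

By (3.5), $t$ decreases from peak to peak, and the increase of $r$ is at most a constant times the decrease of $t^2$. For small $t_0$ we therefore always have $|r-1|\le1/8$. The argument thus continues indefinitely, and $r$ tends to a limit $r_\infty>0$.

Because $\eta\ge ct^{E+3}$, the first relation in (3.5) forces $t\to0$. The same relation then shows that the numbers $\eta$ have infinite sum. By the second relation, $s\to-\infty$ with increments tending to zero. Since $u$ and $v$ are $O(t^a)$, the accumulation set is exactly

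$$\{|z|=r_\infty,\ t=u=v=0\}\subset X^* .$$

It remains to arrange the first $K$ steps. Choose $0<\vartheta<1-p_2$. For $0\le k<K$, put

$$\phi_k=\vartheta^{k+1},\qquad \lambda_k=\max\{4^{-k}\mu_0,\mu_{\min}\}\,\Lambda_k(\phi_k,1),$$

and let $\ell=\min_{k<K}(\phi_k^{-2}+\lambda_k)^{-1}$. Within distance $\ell/2$ of the point $(z,t,u,v)=(1,0,0,0)$, choose distinct points $x_0,\dots,x_{K-1}$ with $t<0$, and a peak $x_K$ as above with $\|F^0(x_K)\|\le\vartheta^{K+1}$.

Put $d_k=x_{k+1}-x_k$ and $\sigma_k=(\|d_k\|^{-1}-\lambda_k)^{1/2}$, so that $\sigma_k\ge1/\phi_k$. Prescribe

$$F(x_k)=\begin{pmatrix}\sigma_k^{-1}\\ (\phi_k^2-\sigma_k^{-2})^{1/2}\end{pmatrix},\qquad J(x_k)=-\frac{\sigma_k}{\|d_k\|}\begin{pmatrix}d_k^T\\0\end{pmatrix}.$$

We realize these data by adding to $F^0$ affine maps multiplied by semialgebraic $C^2$ cutoffs with disjoint compact supports in $\{t<0\}$. By Lemma 3.2, the resulting map $F$ has the stated regularity.

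For $k<K$ we have $\|F_k\|=\phi_k$ and $J_k^TF_k=-d_k/\|d_k\|$. The LM step is therefore $d_k$, and $\hat r_k\ge1-\vartheta^\alpha>p_2$. So the algorithm reaches $x_K$ with $\mu_K=\mu_{\min}$.

These finitely many steps depend continuously on $x_0$, and the conditions used on the ratios and on $x_K$ are open. Hence (a)–(c) hold for all initial points near $x_0$. □

**Remark 3.1.** The constructed map vanishes on a large set, but this is inessential. Let $Z$ be the closure of

$$\left\{0<t\le\tfrac14,\ \ |r-1|\le\tfrac14,\ \ \big||\xi|-1\big|\le\tfrac14,\ \ \big||\zeta|-1\big|\le\tfrac14\right\},$$

together with small closed balls about $x_0,\dots,x_{K-1}$. There is a semialgebraic $C^2$ function with zero set $Z$ [17], and it can be made constant outside a ball. Append it to $F$ as a third component. For initial points near $x_0$, the iterates lie in the interior of $Z$ and are unchanged. The solution set becomes the flat annulus $\{|r-1|\le\frac14,\ t=u=v=0\}$.

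**Remark 3.2.** By the Łojasiewicz inequality, these semialgebraic maps satisfy a Hölderian local error bound of some order $\gamma>0$ at every solution. For rule (1.3) and $\nu<1/3$, they therefore satisfy Assumptions 2.1, 3.1 and 3.2 of [8]. They do not satisfy the additional inequalities on $\gamma$ and $\nu$ in the rate theorem of that paper.

## 4. Consequences for known LM parameters

Table 1 evaluates (1.4) for several rules used within Algorithm 1 with $N_0\ge1$. The convergence column refers to all runs satisfying Assumption 2.1. The last column gives the range in which Theorem 3.1 supplies a counterexample.

**Table 1.** Thresholds for convergence of the iterates.

| LM parameter | Order of $J$ | $\alpha$ | Convergence | Counterexample |
|---|---|---|---|---|
| (1.3), $\mu_k\phi_k$ or $\mu_k\phi_k/(1+\phi_k)$ | $\nu$ | 2 | $\nu>1/3$ | $\nu<1/3$ |
| the same rules | $\nu$ | 1 | all $\nu>0$ | none |
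| $\mu_k\phi_k^\delta$, $1\le\delta\le2$ | $\nu=1$ | 2 | $\delta<3-\sqrt3$ | $\delta>3-\sqrt3$ |
| $\mu_k\phi_k^\delta$, $1\le\delta\le2$ | $\nu=1$ | 1 | $\delta<(5-\sqrt5)/2$ | $\delta>(5-\sqrt5)/2$ |

The exponents in (3.3) can be given explicitly. For $\alpha=2$, conditions (3.2) hold with $(q,a,b,g)=(40,32,62,14)$ when $\delta=1$ and $\nu=1/4$. They hold with $(20,10,27,4)$ when $\delta=3/2$ and $\nu=1$.

The second row shows that, for the algorithm of [8], it is enough to drop the squares in the ratio. A different safeguard works for all $\delta<2$.

**Corollary 4.1.** *Fix $M>1$, and let Step 4 of Algorithm 1 also reject every trial step with $\|F(x_k+d_k)\|>M\|F_k\|$. If $1\le\delta<2$ and Assumption 2.1 holds for the modified algorithm, then its iterates converge to a solution. No Hölderian continuity of $J$ is needed.*

*Proof.* Accepted steps still satisfy $\hat r_k\ge p_0$ and (2.2). These are the only properties of the acceptance rule used in Section 2. Since $\phi_{k+1}/\phi_k\le M$, the proof of Theorem 2.1 applies through Lemma 2.3(ii). □

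## 5. Conclusions

For subanalytic equations, bounded runs of the nonmonotone LM method that accumulate at a solution converge when the Hölderian order of the Jacobian exceeds $\nu_*(\delta,\alpha)$. Below this value, a memory of one previous residual already permits the iterates to circle a set of solutions forever. The threshold is $1/3$ for the algorithm of [8]. For the usual ratio and $3-\sqrt3<\delta\le2$, failure occurs even with a Lipschitz continuous Jacobian. We have not decided the case $\nu=\nu_*(\delta,\alpha)$, nor whether a counterexample can be real analytic when $\nu_*(\delta,\alpha)>1$.
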